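# Exact free energy and replica-symmetry breaking in trained binary-Gaussian restricted Boltzmann machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ensemble of binary-Gaussian restricted Boltzmann machines obtained by Langevin training on noisy copies of one pattern. Fachechi, Agliari, Aquaro, Coolen and Mulder described it with a negative number of replicas and a replica-symmetric ansatz. They conjectured that the symmetry breaks above a learning temperature which does not depend on the size of the hidden layer. We prove, with no ansatz, that the free energy converges for all values of the hyperparameters, and we give its limit as a variational formula. In the low-regularization regime we prove their self-consistency equations at low learning temperature. We also prove replica-symmetry breaking in a region strictly larger than the conjectured one: the temperature is divided by $1+\sqrt\alpha$, where $\alpha$ is the ratio of hidden to visible units.

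## 1 Introduction and related work

Restricted Boltzmann machines (RBMs) are two-layer spin systems whose weights are fitted to data. When the fit is performed by noisy gradient descent with an $L_2$ penalty, the weights equilibrate to a Gibbs distribution at a learning temperature $T_2$. The partition function of the machine enters this distribution with the power $-1/T_2$, so the trained ensemble is a spin glass with a negative number of replicas. Systems of this kind go back to [2, 3]. Replica theories have been developed for RBMs in [1, 4] and for spherical Boltzmann machines in [5].

Our starting point is [1], where the data are copies of quality $r$ of a single pattern. That paper computes the replica-symmetric (RS) free energy and its self-consistency equations. Write $\rho_0=(1-r^2)/r^2$, and let $\beta_\epsilon$ be the inverse regularization strength. Taking the overlap bound $q\le r^2$ as a natural assumption, the authors find that an RS retrieval solution requires
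$$T_2<T_*:=\frac{1+\rho_0}{\beta_\epsilon\rho_0}.$$
Supported by simulations, they conjecture replica-symmetry breaking (RSB) for $T_2>T_*$ and $\beta_\epsilon>1+\rho_0$. The derivation is not rigorous, and it gives no free energy in this last region.

On the mathematical side, quenched free energies have recently been identified for non-convex spin glasses [6, 9] and for the Hopfield model [7, 8]. These results concern untrained machines. For mixed $p$-spin models, positive powers of the partition function are treated in [10, 11]. Negative powers are treated in [12] for the Sherrington-Kirkpatrick model without external field. The trained RBM combines a negative power, a signal and a non-convex interaction, and we know of no published result that covers it.

In this paper we prove three results.

- The free energy converges for all $\alpha,\beta_\epsilon,T_2,r$, and its limit is given by a variational formula (Theorem 1).
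- For $\beta_\epsilon\ge1+\rho_0$, replica symmetry implies the equations of [1], the bound $q<r^2$ assumed there, and a stability bound that depends on $\alpha$ (Theorem 2).
- For $\beta_\epsilon>1+\rho_0$, replica symmetry holds at small $T_2$ and fails for every $T_2\ge T_*/(1+\sqrt\alpha)$ (Theorem 3). This proves the conjecture and shows that $T_*$ is not the transition line.

The main step is to show that, at the level of the free energy, training acts on finitely many adaptively chosen directions of the weight matrix. The rest of the matrix can be treated as quenched, and there we rely on [6, 7, 9].

Several ideas are borrowed. We use Gaussian conditioning as in [15], an energy increment as in [16], and a recentering of the spins in the spirit of [17]. That convexity together with a small variance suppresses lower deviations is known from [12, 13], and our variance bound follows [14]. Deducing RS equations from overlap concentration goes back to [18], and our stability bound is of the type found by Plefka [19].

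Sec. 2 defines the ensemble and Sec. 3 derives its free energy. Sec. 4 treats the self-consistency equations, Sec. 5 the operating regimes, and Sec. 6 the remaining questions. Technical proofs are in the appendices.

## 2 Restricted Boltzmann machines and the trained ensemble

The machine has visible units $\sigma\in\{\pm1\}^N$, $K$ standard Gaussian hidden units with $K/N\to\alpha\in(0,\infty)$, and weights $W\in\mathbb R^{N\times K}$. Integrating out the hidden layer gives
$$P_W(\sigma)=e^{H(\sigma)-F},\qquad H(\sigma)=\tfrac12\sigma^TJ\sigma,\qquad J=WW^T,\qquad F=\log\sum_\sigma e^{H(\sigma)}.$$
Note that $F$ is convex in $W$. We write $\langle\cdot\rangle$ for the average over independent samples $\sigma^1,\sigma^2,\dots$ from $P_W$, and $R_{12}=\sigma^1\cdot\sigma^2/N$.

The examples $\bar\sigma^1,\dots,\bar\sigma^M$ are obtained by multiplying the entries of a pattern $\xi$ by independent signs of mean $r\in(0,1]$. By a gauge transformation we take $\xi=(1,\dots,1)$. We let $M=M_N\to\infty$ at an arbitrary rate. By a diagonal argument, this covers the order of limits of [1], where $N\to\infty$ first.

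Throughout,
$$n=1/T_2,\qquad b=\beta_\epsilon,\qquad \beta=b/n .$$
Thus $\beta_\epsilon\ge1+\rho_0$ reads $br^2\ge1$, and $T_*=1/(b(1-r^2))$.

Under the prior, with expectation $\mathbb E_0$, we have $W=\sqrt{\beta/N}\,G$ for a standard Gaussian matrix $G$. The trained ensemble, or posterior, is the prior weighted by the integrand of
$$\mathcal Z=\mathbb E_0\prod_{A=1}^MP_W(\bar\sigma^A)^{n/M}=\mathbb E_0\,e^{\frac n2\operatorname{tr}(\Sigma J)-nF},\qquad \Sigma=\frac1M\sum_A\bar\sigma^A(\bar\sigma^A)^T .$$
We write $\mathbb E$ for the average over the data and the posterior. Up to the normalization of the prior, the free energy of [1] is $-T_2(1+\alpha)^{-1}\lim N^{-1}\log\mathcal Z$.

We also use the *reduced posterior*, with expectation $\mathbb E^\circ$, defined in the same way by
$$\mathcal Z^\circ=\mathbb E_0\,e^{nr^2H(\xi)-nF}.$$
Euclidean and Frobenius norms are written $|\cdot|$ and operator norms $\|\cdot\|$. Constants $C$ may depend on the hyperparameters. The following estimates are proved in App. A.

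**Lemma 1.**

(i) Both posteriors have density at most $e^{CN}$ with respect to the prior.

(ii) $N^{-1}\log(\mathcal Z/\mathcal Z^\circ)\to\alpha b(1-r^2)/2$ in $L^1$. Events that are exponentially unlikely under the reduced posterior have vanishing posterior probability.

(iii) Under the posterior, $\|W\|$ has bounded moments and is at most $C$ with probability tending to one. Moreover $N^{-1}\operatorname{tr}J^j\to\omega_j$, the $j$-th moment of the Marchenko-Pastur law with mean $\alpha\beta$ and upper edge $\lambda_+=\beta(1+\sqrt\alpha)^2$. For each $\delta>0$, the number of eigenvalues of $J$ above $\lambda_++\delta$ is bounded in probability.

## 3 Exact free energy for binary-Gaussian restricted Boltzmann machines

### 3.1 Order parameters and variational formula

Fix a sequence of partitions $\mathcal P_1,\mathcal P_2,\dots$ of the space of real sequences $z=(z_1,z_2,\dots)$ with the following properties.

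- $\mathcal P_1$ has one cell.
- $\mathcal P_k$ is obtained from $\mathcal P_{k-1}$ by splitting one cell according to whether $z_j\le c$, for some $j<k$ and some $c$.
- Every half-space $\{z_j\le c\}$ with $c$ rational is eventually a union of cells.

To build such a sequence, list these half-spaces and use each in turn to split the current cells one at a time.

An order parameter of depth $d$ consists of $\tau\in(0,\infty)^d$ and a law $\mu$ for $(z_1,\dots,z_d)$ with finite mean. We write $\mu(f)=\int f\,d\mu$, and $\Pi_k$ for the conditional expectation given $\mathcal P_k$. Put $x_1=1$. If the split producing $\mathcal P_k$ creates cells $B,B'$ of masses $p,p'$, put
$$x_k=\sqrt{\frac{pp'}{p+p'}}\Big(\frac{1_B}p-\frac{1_{B'}}{p'}\Big),$$
with $x_k=0$ if $pp'=0$. The *learned patterns* are
$$w_k=\sqrt{\tau_k}\,x_k+z_k-\Pi_kz_k,\qquad k\le d. \tag{1}$$

Next let $I(t)=\frac12\big(t-\alpha-\alpha\log(t/\alpha)\big)$. For a probability measure $\zeta$ with compact support in $[0,1)$, set
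$$\ell_\zeta(u)=\int_u^1\zeta([0,v])\,dv,\qquad \mathcal E(\zeta)=\frac12\int_0^1\Big(\frac1{\ell_\zeta(u)}-\frac1{1-u}\Big)du .$$
Let $\phi$ solve the Parisi equation
$$-\partial_u\phi=\frac{\beta t}2\Big(\partial_y^2\phi+\zeta([0,u])(\partial_y\phi)^2\Big),\qquad\phi(1,y)=\log(2\cosh y),$$
and put $\mathcal S_{t,\zeta}(m)=\inf_y\{\phi(0,y)-ym\}$. Define
$$\mathcal A_d(\tau,\mu)=\sup_{m,\;t>0}\ \inf_\zeta\Big\{\frac\beta2\sum_{k\le d}\mu(w_km)^2+\mu\big(\mathcal S_{t,\zeta}(m)\big)-\frac{\beta t}2\ell_\zeta(0)\,\mu\big((\Pi_dm)^2\big)+\alpha\mathcal E(\zeta)-I(t)\Big\}. \tag{2}$$
Here $m:\mathbb R^d\to[-1,1]$ ranges over the functions that are constant on the cells of some finite partition into boxes. Finally, with $\gamma_d$ the standard Gaussian law,
$$\Phi_d=\sup_{\tau,\mu}\Big\{\frac{br^2}2\tau_1-\sum_{k\le d}I(\tau_k)-D_{KL}(\mu\|\gamma_d)-n\,\mathcal A_d(\tau,\mu)\Big\}. \tag{3}$$

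**Theorem 1.** For all $\alpha,\beta_\epsilon,T_2>0$ and $r\in(0,1]$, the sequence $\Phi_d$ is nondecreasing and bounded, and
$$\lim_{N\to\infty}\frac1N\log\mathcal Z=\frac{\alpha b(1-r^2)}2+\sup_d\Phi_d$$
in $L^1$ with respect to the data. In particular, the right-hand side does not depend on the choice of partitions.

The first term of (3) rewards alignment with the data. The next two are the prior cost of the learned patterns. The last contains the quenched pressure of a machine with these patterns and an untrained bulk.

### 3.2 Revealing the weights one direction at a time

Given vectors $z_1,\dots,z_d\in\mathbb R^N$, let $\mu_N$ be the empirical law of the $N$ points $(z_1(i),\dots,z_d(i))$. With $\mu=\mu_N$, the functions $x_k,w_k$ become vectors of $\mathbb R^N$, and $\mathcal P_k$ becomes a partition of the sites. Then $\Pi_k=N^{-1}\sum_{j\le k}x_jx_j^T$ is the projection onto the vectors that are constant on its cells. The next lemma is an adaptive form of the Bartlett decomposition.

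**Lemma 2.** On an extension of the prior probability space there are independent standard Gaussian vectors $z_k$ and variables $N\tau_k\sim\chi^2_{K-k+1}$ such that, for each $d<K$,
$$GG^T=\sum_{k\le d}w_kw_k^T+(1-\Pi_d)G_dG_d^T(1-\Pi_d).$$
Here $G_d$ is a standard Gaussian $N\times(K-d)$ matrix, independent of $\mathcal F_d=\sigma(\tau_k,z_k:k\le d)$.

*Proof.* Start from $G_0=G$ and $\Pi_0=0$. Condition on $\mathcal F_{d-1}$, which determines $x_d$. If $x_d=0$, put $(z_d,G_d)=G_{d-1}$ and draw $\tau_d$ independently.

Otherwise let $e=x_d/\sqrt N$ and $N\tau_d=|G_{d-1}^Te|^2$. Choose an orthogonal matrix $O$, depending only on $G_{d-1}^Te$, with $e^TG_{d-1}O=(\sqrt{N\tau_d},0,\dots,0)$. With a fresh Gaussian vector $g$, the matrix
$$(z_d,G_d):=(1-ee^T)G_{d-1}O+eg^T$$
is standard Gaussian and independent of $\tau_d$. Moreover $(1-\Pi_{d-1})G_{d-1}O=(w_d,(1-\Pi_d)G_d)$, which completes the induction. ∎

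In these variables $H(\xi)=\beta N\tau_1/2$, and
$$H(\sigma)=H_d(\sigma)+\frac\beta{2N}|G_d^T(1-\Pi_d)\sigma|^2,\qquad H_d(\sigma)=\frac\beta{2N}\sum_{k\le d}(w_k\cdot\sigma)^2. \tag{4}$$
Let $\mathcal P'$ refine $\mathcal P_d$, with projection $\Pi'$. Since $(1-\Pi')w_k=(1-\Pi')z_k$, and since $\sigma$ and $\Pi'\sigma$ have entries in $[-1,1]$,
$$\eta:=\frac1N\max_\sigma|H_d(\sigma)-H_d(\Pi'\sigma)|\le\beta\sum_{k\le d}\big(\sqrt{\tau_k}+2\mu_N(|z_k|)\big)\,\mu_N(|z_k-\Pi'z_k|). \tag{5}$$

We now treat the bulk as quenched, by setting
$$F_d=\mathbb E_0[F\mid\mathcal F_d],\qquad \mathcal Z_d=\mathbb E_0\,e^{br^2N\tau_1/2-nF_d}.$$
Jensen's inequality gives
$$e^{-CN}\le\mathcal Z_d\le\mathcal Z_{d+1}\le\mathcal Z^\circ\le1. \tag{6}$$

### 3.3 Finitely many directions suffice

**Proposition 1.** $\displaystyle\lim_{d\to\infty}\limsup_{N\to\infty}\frac1N\log\frac{\mathcal Z^\circ}{\mathcal Z_d}=0$.

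We use two known facts about a standard Gaussian measure $\gamma$.

First, if $\pi'\propto e^{-f}\gamma$ with $f$ convex, the transport and logarithmic Sobolev inequalities [21] give, for the quadratic Wasserstein distance,
$$\mathsf W_2(\pi,\pi')^2\le2D_{KL}(\pi\|\pi')\le\pi\Big(\big|\nabla\log\tfrac{d\pi}{d\pi'}\big|^2\Big). \tag{7}$$

Second, Paouris and Valettas [13] proved that a convex $f\in L^2(\gamma)$ satisfies $\gamma\big(f<\gamma(f)-t\sqrt{\operatorname{Var}f}\big)\le e^{-ct^2}$ for $t>1$, with $c$ absolute. Integrating this bound gives
$$\log\gamma\big(e^{-\lambda(f-\gamma(f))}\big)\le C(1+\lambda^2\operatorname{Var}f),\qquad\lambda>0. \tag{8}$$

We also need a variance bound, proved in App. B.

**Lemma 3.** Let $\mathcal P'$ be a partition of the sites. Let $\nu\neq0$ be a finite measure on $\{\pm1\}^N$ that is invariant under permutations within its cells. Then, for fixed $d$ and uniformly in $\mathcal P'$ and $\nu$,
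$$\operatorname{Var}\Big(\log\int e^{\frac\beta{2N}|G_d^T(1-\Pi')\sigma|^2}\,\nu(d\sigma)\Big)=o(N).$$

*Proof of Proposition 1.* Fix a small $\varepsilon>0$. The constants below do not depend on $\varepsilon$ or on the depths.

**Step 1: choice of the depth.** We define deterministic depths $1=d_1<d_2<\cdots$. Given $d_j$, refine $\mathcal P_{d_j}$ to $\mathcal P'_j$ by cutting each of the first $d_j$ coordinates at the multiples of $1/R$ in $[-R,R]$. Rounding to this grid shows that
$$\mu_N(|z_k-\Pi'_jz_k|)\le2\big(1+\mu_N(z_k^2)\big)/R,\qquad k\le d_j.$$
By Lemma 1(i) and Gaussian tail bounds, the variables $\tau_k$, $\mu_N(z_k^2)$ and $\|G_k\|^2/N$ have bounded moments under $\mathbb E^\circ$, uniformly in $k$. We can therefore choose an integer $R$, independent of $N$, such that the error (5) satisfies $\mathbb E^\circ\eta\le\varepsilon$. Then choose $d_{j+1}$ so that $\mathcal P_{d_{j+1}}$ refines $\mathcal P'_j$.

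The projections $\Pi'_j-\Pi_{d_j}$ are mutually orthogonal, so $\sum_j|(\Pi'_j-\Pi_{d_j})\sigma|^2\le N$. Hence, for some $j\le L:=\lceil\varepsilon^{-3}\rceil$, the $j$-th term has mean at most $\varepsilon^3N$ under $\mathbb E^\circ\langle\cdot\rangle$. Write $d=d_j$, $\Pi'=\Pi'_j$ and
$$S=\{\sigma:|(\Pi'-\Pi_d)\sigma|\le\varepsilon\sqrt N\}.$$
This set is $\mathcal F_d$-measurable and contains $\xi$. By Markov's inequality, $\mathbb E^\circ\langle1_{S^c}\rangle\le\varepsilon$.

Condition on $\mathcal F_d$. Under the reduced posterior, $X=G_d$ then has law $\pi\propto e^{-nF}\gamma$. Let $F_S=\log\sum_{\sigma\in S}e^{H(\sigma)}$ and $\pi_S\propto e^{-nF_S}\gamma$. By (4), $F_S$ is convex in $X$ and $|\nabla F_S|\le\beta\|X\|$. The same holds for any other nonempty set in place of $S$.

**Step 2: $\pi$ is close to $\pi_S$.** We have $\nabla F-\nabla F_S=\langle1_{S^c}\rangle(\nabla F_{S^c}-\nabla F_S)$. By (7) and the Cauchy-Schwarz inequality,
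$$\mathbb E^\circ\mathsf W_2(\pi,\pi_S)^2\le4b^2\,\mathbb E^\circ\big[\|X\|^2\langle1_{S^c}\rangle^2\big]\le C\sqrt\varepsilon\,N. \tag{9}$$

**Step 3: $\pi_S$ is close to $\gamma$.** Put
$$\tilde F=\log\sum_{\sigma\in S}\exp\Big(H_d(\Pi'\sigma)+\frac\beta{2N}|X^T(1-\Pi')\sigma|^2\Big).$$
By the definition of $S$, we have $|F_S-\tilde F|\le N\eta+\beta\varepsilon\|X\|^2$.

The weight $1_S(\sigma)e^{H_d(\Pi'\sigma)}$ depends only on $\Pi'\sigma$, so Lemma 3 applies to the convex function $\tilde F$. By (8), $\log\gamma(e^{-4n(\tilde F-\gamma(\tilde F))})=o(N)$, uniformly in the conditioning. For small $\varepsilon$ we also have $\log\gamma(e^{4b\varepsilon\|X\|^2})\le C\varepsilon N$. Two applications of Jensen's inequality, followed by Cauchy-Schwarz, give
$$D_{KL}(\pi_S\|\gamma)\le\log\gamma\Big(\big(\tfrac{d\pi_S}{d\gamma}\big)^2\Big)\le\log\gamma\big(e^{-2n(F_S-\gamma(F_S))}\big)\le4nN\eta+C\varepsilon N+o(N).$$
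Together with (7) and (9), this yields
$$\mathbb E^\circ\mathsf W_2(\pi,\gamma)^2\le C\sqrt\varepsilon\,N+o(N). \tag{10}$$

**Step 4: conclusion.** Let $\Lambda=-n^{-1}\log\gamma(e^{-nF})$, which equals $\pi(F)+n^{-1}D_{KL}(\pi\|\gamma)$. Since $F$ is convex and $\gamma(|\nabla F|^2)\le CN$,
$$\Lambda\ge\pi(F)\ge F_d-C\sqrt N\,\mathsf W_2(\pi,\gamma).$$
Therefore, by (10),
$$\frac{\mathcal Z_d}{\mathcal Z^\circ}=\mathbb E^\circ e^{-n(F_d-\Lambda)}\ge e^{-n\mathbb E^\circ(F_d-\Lambda)}\ge e^{-C\varepsilon^{1/4}N-o(N)}.$$
By (6) the same bound holds at every depth beyond $d_L$, and $d_L$ does not depend on $N$. ∎

### 3.4 The thermodynamic limit

At fixed depth, $F_d$ is a quenched quantity that depends only on $(\tau,\mu_N)$. App. C derives its limit from [6, 7, 9].

**Proposition 2.** Suppose that, along a subsequence, $\tau^N\to\tau$ and $\mu_N\to\mu\ll\gamma_d$ in the Wasserstein distance $\mathsf W_1$. Then $N^{-1}F_d\to\mathcal A_d(\tau,\mu)$ along it.

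*Proof of Theorem 1.* We use Cramér's theorem for $\tau$, and Sanov's theorem in the $\mathsf W_1$ topology [22] for $\mu_N$. The latter applies because $\gamma_d$ has all exponential moments. Thus $(\tau,\mu_N)$ satisfies a large deviation principle with good rate function $\sum_kI(\tau_k)+D_{KL}(\mu\|\gamma_d)$.

The exponent $br^2\tau_1/2-nF_d/N$ is nonpositive, because $F\ge H(\xi)$. Fix $\delta>0$. By Proposition 2, every point $(\tau,\mu)$ of finite rate has a neighbourhood on which the exponent is eventually within $\delta$ of $br^2\tau_1/2-n\mathcal A_d(\tau,\mu)$.

Restricting to one such neighbourhood gives $\liminf N^{-1}\log\mathcal Z_d\ge\Phi_d$. For the reverse inequality, cover a compact level set of the rate function by finitely many of them, and bound the exponent by zero elsewhere. Hence $N^{-1}\log\mathcal Z_d\to\Phi_d$. The theorem now follows from (6), Proposition 1 and Lemma 1(ii). ∎

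## 4 Self-consistency equations and existence conditions

Since $P_W$ is even, we measure symmetry breaking by the thermal variance of the squared overlap,
$$\mathcal V=\langle R_{12}^4\rangle-\langle R_{12}^2\rangle^2 .$$
We call the ensemble *replica symmetric* if $\mathbb E\mathcal V\to0$. This is weaker than the ansatz of [1], because it allows the overlap to vary from one machine to another. Its failure is correspondingly stronger: the overlap then fluctuates within a single trained machine.

Let $\hat\sigma=\sigma$ if $\xi\cdot\sigma\ge0$, and $\hat\sigma=-\sigma$ otherwise. From now on $m$ denotes the vector $\langle\hat\sigma\rangle$.

**Theorem 2.** Let $\beta_\epsilon\ge1+\rho_0$.

(a) For all $\alpha$ and $T_2$, $\ \liminf\mathbb E\langle(\xi\cdot\sigma/N)^2\rangle>0$.

(b) Suppose that $\mathbb E\mathcal V\to0$ along a subsequence, and let $(\tilde m,q)$ be a limit in law of $(\xi\cdot m/N,\,|m|^2/N)$ along it. Then, almost surely, $\tilde m$ and
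$$D=1-\beta(1-q),\qquad\Delta=(1-br^2)(D+bq)+b^2r^2\tilde m^2$$
are positive, and
$$\tilde m=\mathsf E\tanh y,\qquad q=\mathsf E\tanh^2y. \tag{11}$$
Here $y$ has density proportional to $\cosh^{-n}(y)\,e^{-(y-h)^2/2p}$, with
$$h=\frac{\alpha\beta br^2\tilde m}\Delta,\qquad p=\frac{\alpha\beta^2}b\Big(\frac1D+\frac{br^2-1}\Delta\Big). \tag{12}$$
Moreover,
$$1-\frac1{\beta(1+\sqrt\alpha)}\ \le\ q\ <\ r^2. \tag{13}$$

Eqs. (11)-(12) are the equations of [1], whose variables are $\tilde n=\beta b/\Delta$ and $\tilde p=p/\alpha$. The quantities $D$ and $\Delta$ are the arguments of the two logarithms in their free energy. The first inequality in (13) strengthens their existence condition $D>0$ to $D\ge\sqrt\alpha/(1+\sqrt\alpha)$. The rest of this section proves the theorem.

### 4.1 Integration by parts

Write $[u,v]_k=u^TJ^kv/N$ and $\sigma^0=\xi$. Let $u,v$ be vectors of norm at most $2\sqrt N$ that depend only on $\sigma^1,\dots,\sigma^L$. Let $\Theta$ be a bounded smooth function, with bounded gradient, of finitely many brackets $[\hat\sigma^a,\hat\sigma^c]_j$ with $a,c\le L$. We claim that
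$$\mathbb E\Big\langle\Theta\Big\{[u,v]_{k+1}-\alpha\beta[u,v]_k-\beta\sum_{j=1}^k\omega_j[u,v]_{k-j}-\beta\sum_{a=0}^{L+1}\theta_a[u,\sigma^a]_0[\sigma^a,v]_{k+1}\Big\}\Big\rangle\to0, \tag{14}$$
where $\theta_0=nr^2$, $\theta_1=\dots=\theta_L=1$ and $\theta_{L+1}=-(n+L)$.

Put $V=uv^TJ^kW/N$, so that $[u,v]_{k+1}=\operatorname{tr}(W^TV)$. We integrate by parts in $W$, whose entries have prior variance $\beta/N$. The divergence is
$$\operatorname{div}V=(K+k)[u,v]_k+\sum_{j=1}^k\operatorname{tr}(J^j)\,[u,v]_{k-j}.$$
By Lemma 1(iii), it produces the second and third terms of (14).

The joint weight of $(W,\sigma^1,\dots,\sigma^L)$ relative to the prior has logarithmic gradient
$$\Big(n\Sigma+\sum_{a=1}^L\sigma^a(\sigma^a)^T-(n+L)\langle\sigma\sigma^T\rangle\Big)W.$$
This produces the last term, because $|\Sigma-r^2\xi\xi^T|=o(N)$ in $L^2$ (App. A). The derivative of $\Theta$ contributes $O(1/N)$. This proves (14).

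Now take $L=k=0$, $\Theta=1$ and $u=v=\xi$. Since $br^2\ge1$, we get
$$b\,\mathbb E\langle[\xi,\sigma]_0[\sigma,\xi]_1\rangle\ge\alpha\beta+o(1).$$
Part (a) follows by Cauchy-Schwarz.

### 4.2 Consequences of replica symmetry

Assume $\mathbb E\mathcal V\to0$. The thermal covariance operator of $\sigma\sigma^T/N$ has squared Hilbert-Schmidt norm
$$\langle R_{12}^4\rangle-2\langle R_{12}^2R_{13}^2\rangle+\langle R_{12}^2\rangle^2\le\mathcal V.$$
Hence, for every $v$ with $|v|\le\sqrt N$, the product $[\xi,\hat\sigma]_0[v,\hat\sigma]_0$ has thermal variance at most $\mathcal V^{1/2}$. Taking $v=\xi$ shows that $[\xi,\hat\sigma]_0$ has mean square distance at most $\mathcal V^{1/4}$ from $m_0=\langle[\xi,\sigma]_0^2\rangle^{1/2}$. Letting $v$ vary then gives
$$m_0^2\,\|\operatorname{Cov}(\hat\sigma)\|/N\le4\mathcal V^{1/4}.$$

Use (14) with $L=1$, $k=0$ and $u=v=\xi$. Choose $0\le\Theta\le1$ equal to one when $[\xi,\hat\sigma^1]_0\le\delta$ and to zero when $[\xi,\hat\sigma^1]_0\ge2\delta$. On its support $[\xi,\hat\sigma^2]_0\le2\delta+o(1)$ in probability, so
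$$\alpha\beta\limsup\mathbb E\langle\Theta\rangle\le C\delta.$$
Thus $m_0$ is bounded away from zero in probability. It follows that $\tilde m>0$ almost surely and that $\|\operatorname{Cov}(\hat\sigma)\|=o(N)$ in probability. With $\delta^a=\hat\sigma^a-m$, this gives
$$[\delta^a,\xi]_k,\quad[\delta^a,m]_k,\quad[\delta^a,\delta^c]_k\ \longrightarrow\ 0\qquad(a\ne c). \tag{15}$$

Pass to a subsequence along which the array $([\hat\sigma^a,\hat\sigma^c]_k)$, with $a,c\le2$ and $k\ge0$, converges in law. Denote by $U,S,P,\chi_k$ the limits of
$$[\xi,\xi]_1,\qquad[\xi,m]_1,\qquad[m,m]_1,\qquad[\delta^1,\delta^1]_k .$$
Take $L=2$ in (14), with $u,v$ linear combinations of $\xi,\hat\sigma^1,\hat\sigma^2$. By (15), the expression in braces is a polynomial in the array, up to $o(1)$. Since $\Theta$ is arbitrary, this polynomial vanishes almost surely in the limit.

The choice $(u,v)=(\hat\sigma^1-\hat\sigma^2,\hat\sigma^1)$ gives
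$$D\chi_{k+1}=\beta\Big(\alpha\chi_k+\sum_{j=1}^k\omega_j\chi_{k-j}\Big),\qquad\chi_0=1-q. \tag{16}$$
If $q<1$, the case $k=0$ forces $D>0$, because $\chi_1\ge0$. If $q=1$, then $D=1$. In both cases $\alpha+\chi_1=\alpha/D$.

With $k=0$, the choices $(u,v)=(\xi,\xi)$, $(\hat\sigma^1,\xi)$ and $(\xi,\hat\sigma^1)$ give
$$(1-br^2)U+b\tilde mS=\alpha\beta, \tag{17}$$
$$(D+bq)S=\tilde m(\alpha\beta+br^2U), \tag{18}$$
$$(1-br^2)S+b\tilde mP=\beta\tilde m(\alpha+\chi_1)=\alpha\beta\tilde m/D. \tag{19}$$
By (17), $S>0$. Then $P>0$, because $S^2\le UP$. Eliminating $U$ between (17) and (18) gives $\Delta S=\alpha\beta\tilde m$, so $\Delta>0$. Together with (19), this shows that the quantities in (12) are
$$h=br^2S,\qquad p=\beta P.$$
The cavity argument of App. D proves (11) with these values of $h$ and $p$.

### 4.3 Existence conditions

**Upper bound on $q$.** The density of $y$ is $e^{hy/p}$ times an even function, and $h>0$. Hence $\mathsf Ey>0$. Integration by parts and (19) give
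$$\mathsf Ey=h-np\tilde m=S-\frac{\alpha\beta\tilde m}D=\alpha\beta\tilde m\Big(\frac1\Delta-\frac1D\Big),$$
so $\Delta<D$. A second integration by parts gives
$$0\le\operatorname{Cov}(y,\tanh y)=p\big(1-q-n(q-\tilde m^2)\big).$$
This says that $c:=D+b(q-\tilde m^2)\le1$. Since $\Delta=D+bq-br^2c$, we conclude that $q<r^2c\le r^2$.

**Lower bound on $q$.** By Lemma 1(iii), the eigenvalues of $J$ above $\lambda_++\delta$ span a space of bounded dimension. Since $\|\operatorname{Cov}(\hat\sigma)\|=o(N)$, the projection of $\delta^1$ on this space has norm $o(\sqrt N)$. Hence $0\le\chi_k\le\lambda_+^k\chi_0$.

The series $\chi(t)=\sum_k\chi_kt^k$ therefore converges for $0<t<1/\lambda_+$. With $\Omega(t)=\sum_{j\ge1}\omega_jt^j$, Eq. (16) becomes
$$\big(D-\beta t(\alpha+\Omega(t))\big)\,\chi(t)=D(1-q)>0 .$$
The Marchenko-Pastur equation $\Omega=\beta t(\alpha+\Omega)(1+\Omega)$ gives $\Omega\to\sqrt\alpha$ as $t\uparrow1/\lambda_+$. Thus $D\ge\sqrt\alpha/(1+\sqrt\alpha)$, which is the first inequality in (13). This completes the proof of Theorem 2. ∎

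## 5 Low *versus* high learning temperature

**Theorem 3.** Let $\alpha>0$.

(a) If $\beta_\epsilon\ge1+\rho_0$, $\rho_0>0$ and
$$T_2\ \ge\ \frac{1+\rho_0}{\beta_\epsilon\rho_0\,(1+\sqrt\alpha)}, \tag{20}$$
then replica symmetry is broken: $\liminf\mathbb E\mathcal V>0$.

(b) If $\beta_\epsilon>1+\rho_0$, there is $T_0=T_0(\alpha,\beta_\epsilon,r)>0$ such that $\mathbb E\mathcal V\to0$ for all $T_2<T_0$. In this range every limit of the order parameters solves (11)-(13).

*Proof.* If $\mathbb E\mathcal V\to0$ along a subsequence, then (13) gives $\beta(1+\sqrt\alpha)(1-r^2)<1$, which contradicts (20). This proves (a). Part (b) follows from App. E and Theorem 2. ∎

The region (20) contains the whole region conjectured in [1]. It also contains the strip $T_*/(1+\sqrt\alpha)\le T_2<T_*$. The RS solutions found numerically in that strip therefore do not describe the equilibrium ensemble.

For instance, the simulations of [1] use $\beta_\epsilon=30$ and $\rho_0=0.2$, so that $T_*=0.2$. At $\alpha=2.2$, the symmetry is already broken at $T_2=0.081$.

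More generally, for noisy data, low regularization and any fixed $T_2>0$, a wide enough hidden layer makes the machine glassy. By Theorem 2(a), its samples remain correlated with the pattern.

## 6 Conclusions and further developments

We have determined the free energy of the trained binary-Gaussian RBM for all hyperparameters. For noisy data and low regularization, we have also shown that an RS phase and an RSB phase both occur, the first being governed by the equations of [1].

Some questions remain open. Condition (20) is sufficient for RSB, and we do not claim that it is the exact boundary. We have not evaluated the supremum (3) in closed form, nor identified the overlap distribution in the broken phase. For $\beta_\epsilon<1+\rho_0$, only Theorem 1 applies. Finally, the proof of Proposition 1 uses the data only through the fact that they involve finitely many visible directions, which suggests an extension to datasets with several ground patterns.

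## A A priori estimates

We prove Lemma 1.

(i) The integrands of $\mathcal Z$ and $\mathcal Z^\circ$ lie between $e^{-nF}$ and $1$. Since $\mathbb E_0F\le CN$, Jensen's inequality gives $\mathcal Z,\mathcal Z^\circ\ge e^{-CN}$.

(ii) Let $\Sigma'=\Sigma-r^2\xi\xi^T$. Its trace is $(1-r^2)N$, and $\mathbb E|\Sigma'|^2\le N+N^2/M$. So we may assume $|\Sigma'|=o(N)$.

The ratio of the two integrands is $e^Y$, where $Y=\frac b{2N}\operatorname{tr}(G^T\Sigma'G)$ has prior mean $b(1-r^2)K/2$. For fixed real $\lambda$ and large $N$, diagonalizing $\Sigma'$ gives
$$\log\mathbb E_0e^{\lambda(Y-\mathbb E_0Y)}\le C\lambda^2K|\Sigma'|^2/N^2=o(N).$$
For each $\delta>0$, the event $|Y-\mathbb E_0Y|>\delta N$ is thus superexponentially unlikely under the prior. By (i), the same is true under both posteriors. Both claims follow, and the convergence is in $L^1$ because the quantities are bounded.

(iii) Under the prior, $\|G\|$ exceeds $\sqrt N+\sqrt K+t\sqrt N$ with probability at most $e^{-Nt^2/2}$. Empirical averages of Lipschitz functions of the singular values of $W$ concentrate at speed $N^2$.

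The sum of the $k$ largest singular values of $G$ is $\sqrt k$-Lipschitz, with mean at most $k(\sqrt N+\sqrt K)$. Hence the $k$-th one exceeds $\sqrt N+\sqrt K+t\sqrt N$ with probability at most $e^{-kNt^2/2}$. Combining these bounds with (i), for $k$ large, proves (iii). ∎

## B Variance bound for centered spins

We prove Lemma 3, following the method of [14]. Call the function $f$. Its Hermite expansion gives
$$\operatorname{Var}f=\sum_{j\ge1}\frac{|\gamma(\nabla^jf)|^2}{j!},\qquad\sum_{j\ge1}j\,\frac{|\gamma(\nabla^jf)|^2}{j!}=\gamma(|\nabla f|^2)\le CN .$$
It suffices to show that $|\gamma(\nabla^jf)|\le C_j$. Indeed, this gives $\operatorname{Var}f\le C'_k+CN/k$ for every $k$.

Restore the Gaussian hidden units $s\in\mathbb R^{K-d}$, and put $\tilde\sigma=(1-\Pi')\sigma$. Then $\nabla^jf$ is the $j$-th Gibbs cumulant of $Y=\sqrt{\beta/N}\,\tilde\sigma s^T$. It is a linear combination of tensors $\langle Y^{a_1}\otimes\cdots\otimes Y^{a_j}\rangle$, with coefficients that depend only on $j$.

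Let primes denote an independent copy of the disorder and of its samples. Writing squared norms as inner products between the two copies, and using Hölder's inequality,
$$|\gamma(\nabla^jf)|^2\le C_j\,\mathbb E|Y\cdot Y'|^j\le C_jN^{-j}\big(\mathbb E|\tilde\sigma\cdot\tilde\sigma'|^{2j}\big)^{1/2}\big(\mathbb E|s\cdot s'|^{2j}\big)^{1/2}.$$
Here $\mathbb E$ averages over the Gaussian disorder and the samples.

The averaged law of $s$ is rotation invariant, and $\mathbb E|s|^{2j}\le C_jN^j$. Thus $\mathbb E|s\cdot s'|^{2j}\le C_jN^j$.

The averaged law of $\sigma$ is invariant under permutations within cells. Given $\sigma'$ and $\Pi'\sigma$, the quantity
$$\tilde\sigma\cdot\tilde\sigma'=2\sum_{i:\,\sigma_i=1}\tilde\sigma'_i$$
is a sum of independent contributions from the cells. Each is a sample without replacement from a bounded centered population. By Hoeffding's comparison with sampling with replacement [23], the sum is sub-Gaussian with variance proxy $CN$. Hence $\mathbb E|\tilde\sigma\cdot\tilde\sigma'|^{2j}\le C_jN^j$. ∎

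## C Quenched pressure at fixed depth

We prove Proposition 2. In this appendix $\mathbb E$ denotes a quenched average.

### C.1 Results used

Let $\mathcal Q$ be the set of bounded nondecreasing right-continuous paths $[0,1)\to[0,\infty)$. For $p\in\mathcal Q$, set $\varphi^*(p)=\sup_{q\in\mathcal Q}\{\int pq-\varphi(q)\}$.

For a step path $q$ and a compactly supported law $\mathsf P$ on $\mathbb R^k$, the one-body free energy is
$$-\frac1k\mathbb E\log\sum_ev_e\int e^{\sqrt2\,z_e\cdot s-q(1^-)|s|^2}\,\mathsf P(ds).$$
Here $(v_e)$ is the Ruelle cascade associated with $q$, and the coordinates of $z_e$ are independent Gaussian fields on its leaves with covariance $q(e\wedge e')$. This function of $q$ vanishes at $0$ and is $L^1$-Lipschitz with constant $\max|s|^2/k$, so it extends to $\mathcal Q$.

An *orbit of type $\nu$* is a sequence of uniform laws on the permutations of a vector, where the entries are uniformly bounded and their empirical law tends to $\nu$. We write $Q_\zeta$ for the quantile path of $\zeta$, and $a=\beta t/2$. After rescaling, the results we need read as follows.

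**(R1)** [6, Theorems 1.1 and 2.4]. The one-body free energy of an orbit of type $\nu$ converges to a function $\varphi^\nu$, and $\varphi^\nu=(\varphi^\nu)^{**}$.

Consider finitely many species of sizes $(\lambda_j+o(1))N$, with $\lambda_j>0$, each distributed on an orbit of type $\nu_j$. Let $X$ be a centered Gaussian Hamiltonian with covariance $2N\,\Xi((R_j)_j)$. Here $R_j$ is the overlap of species $j$ divided by its size, and $\Xi$ is a polynomial with nonnegative coefficients and $\Xi(0)=0$. Then
$$\lim\frac1N\mathbb E\log\int e^{X-\frac12\operatorname{Var}X}=-\sup_{p_j\in\mathcal Q}\Big\{\int_0^1\Xi(p)-\sum_j\lambda_j(\varphi^{\nu_j})^*(p_j)\Big\}.$$

**(R2)** [7, Eq. (2.4) and Lemma 2.1]. For $\pm1$ spins of magnetization $m$, the limit $\varphi^m$ satisfies
$$\varphi^m(aQ_\zeta)=a-\mathcal S_{t,\zeta}(m)+\mathcal S_0(m),$$
where $\mathcal S_0(m)$ is the entropy of a sign with mean $m$.

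**(R3)** [9] and [7, Lemmas 2.2 and 2.3]. For the uniform law on the sphere $|s|^2=k$, the one-body free energy converges to
$$\varphi^{\rm S}(q)=\sup_\zeta\Big\{\int qQ_\zeta-\mathcal E(\zeta)\Big\}.$$

### C.2 From orbits to the sphere

Consider a centered Gaussian Hamiltonian with covariance $\kappa(e,e')\,s\cdot s'$, where $|\kappa|\le\kappa_0$ and $e$ is an auxiliary variable integrated against a probability measure. Take an orbit of type $\nu$ with $\mathsf W_2(\nu,\gamma_1)<\delta<1$. We claim that replacing the sphere by this orbit changes the free energy per coordinate by at most $C\kappa_0\delta+o(1)$.

For $s$ on the sphere, let $\hat s$ be the point of the orbit whose coordinates are ordered as those of $s$. The set $T=\{|s-\hat s|\le\delta\sqrt k\}$ is permutation invariant, and its measure tends to one.

By rotation invariance, the expected Gibbs mass of $T$ equals its measure. Restricting to $T$ therefore changes the free energy by $o(1)$ in probability. The same holds in mean, since both free energies are bounded in $L^2$.

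Under the uniform law on $T$, the point $\hat s$ is uniform on the orbit. Replacing $s$ by $\hat s$ changes the covariance by at most $C\kappa_0\delta k$, so Gaussian interpolation proves the claim. Applied to the cascade field, the claim gives
$$|\varphi^\nu(q)-\varphi^{\rm S}(q)|\le C\delta\sup q. \tag{21}$$

### C.3 Fixed magnetizations and fixed hidden radius

Let $\mathcal P'$ be a finite partition of $\mathbb R^d$ into boxes that refines $\mathcal P_d$, and put $\lambda_B=\mu(B)$. The boundaries are $\mu$-null, so
$$\mu_N(B)\to\lambda_B,\qquad\mu_N(w_k1_B)\to\mu(w_k1_B).$$
This includes degenerate splits, because the $L^1$ norm of $x_k$ is at most $2\sqrt{\min(p,p')}$. Cells with $\lambda_B=0$ contain $o(N)$ sites and may be dropped.

Fix the magnetizations $m_B$ of the cells, and assume that they converge. On this slice, $\Pi_d\sigma$ takes a constant value $u_B$ on each cell $B$. Hence $\tilde\sigma=(1-\Pi_d)\sigma$ ranges over a product of orbits. Call their limiting one-body free energies $\varphi_B$.

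Subtracting $u_B$ lowers all overlaps in $B$ by the constant $c_B=2u_Bm_B-u_B^2$. Of the two cascade fields, with and without the shift, one is therefore distributed as the other plus an independent field that does not depend on the spins. Integrating out that field gives
$$\varphi_B(q)=\varphi^{m_B}(q)-c_B\int q,\qquad c:=\sum_B\lambda_Bc_B=\mu\big((\Pi_dm)^2\big). \tag{22}$$

Restore the hidden units in the bulk term of (4), and fix their squared norm to be $Nt$. We obtain a Gaussian Hamiltonian with $\Xi=aR_0\sum_B\lambda_BR_B$, where $R_0$ is the normalized hidden overlap. Half its variance is $Na(1-c)+o(N)$.

Replace the sphere by an orbit of type $\nu$, apply (R1), and optimize over $p_0$. The supremum in (R1) becomes
$$\sup_{(p_B)}\Big\{\alpha\,\varphi^\nu\Big(\frac a\alpha\sum_B\lambda_Bp_B\Big)-\sum_B\lambda_B\varphi_B^*(p_B)\Big\}.$$
Since $\varphi_B$ is $4$-Lipschitz, only paths $p_B\le4$ contribute. By App. C.2 we may therefore let $\nu\to\gamma_1$ and replace $\varphi^\nu$ by $\varphi^{\rm S}$. Using (R3) and $\varphi_B^{**}=\varphi_B$, the supremum turns into
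$$\sup_\zeta\Big\{\sum_B\lambda_B\varphi_B(aQ_\zeta)-\alpha\mathcal E(\zeta)\Big\}.$$

Now insert (22), (R2) and $\int Q_\zeta=1-\ell_\zeta(0)$. Then restore the half variance and the entropy $\mu(\mathcal S_0(m))$ of the slice. The pressure of the bulk term on the slice converges to
$$\inf_\zeta\Big\{\mu\big(\mathcal S_{t,\zeta}(m)\big)-ac\,\ell_\zeta(0)+\alpha\mathcal E(\zeta)\Big\}. \tag{23}$$

### C.4 Releasing the constraints

Replace $H_d(\sigma)$ by $H_d(\Pi'\sigma)$. This is constant on each slice, and its value per site converges to $\frac\beta2\sum_k\mu(w_km)^2$.

There are polynomially many slices, and (23) holds along every convergent sequence of them. By Gaussian concentration, summing over the slices produces the supremum over $\mathcal P'$-measurable $m$.

The resulting pressure is Lipschitz in $\sqrt t$, with constant $\sqrt{\beta/N}\,\|G_d\|$. The variable $t=|s|^2/N$ has rate function $I$, which grows linearly. By Laplace's method, integrating over $t$ gives (2), with $m$ restricted to be $\mathcal P'$-measurable.

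Finally, by (5) and $\mathsf W_1$ convergence, the replacement of $H_d$ costs asymptotically at most $C_{\tau,\mu}\sum_k\mu(|z_k-\Pi'z_k|)$. This tends to zero as $\mathcal P'$ is refined, while the restricted suprema increase to $\mathcal A_d(\tau,\mu)$. ∎

## D Details of the cavity computation

We prove (11) under the assumptions of Sec. 4.2. Let $g$ be the last row of $W$, let $W'$ consist of the other rows $W_j$, and let $\langle\cdot\rangle'$ be the Gibbs average of the machine $W'$. Put
$$s=W'^T\hat\sigma',\qquad v=\sum_{j<N}\Sigma_{Nj}W_j.$$
Since $\mathbb E\sum_{j<N}(\Sigma_{Nj}-r^2)^2\le N/M$, we have $v=r^2\sum_{j<N}W_j+o(\sqrt N)$ in probability.

The terms in $|g|^2$ cancel between $\frac12\operatorname{tr}(\Sigma J)$ and $F$. Hence, given $W'$ and the data, the law of $g$ and of $L$ replicas of the first $N-1$ spins has density proportional to
$$e^{ng\cdot v}\,\big(\langle\cosh(g\cdot s)\rangle'\big)^{-n-L}\prod_{a\le L}\cosh(g\cdot s^a). \tag{24}$$
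Under the reference law, $g\sim\mathcal N(0,\beta/N)^{\otimes K}$ and the replicas are drawn independently from $\langle\cdot\rangle'$.

On the event $\|W'\|\le C$, the variables $g\cdot v$ and $g\cdot s$ are Gaussian with bounded variance under the reference law. The normalized density and its inverse are then bounded in $L^2$. So the two laws have the same events of vanishing probability.

By (15), $[\hat\sigma^1-\hat\sigma^2,\hat\sigma^3-\hat\sigma^4]_0\to0$. Because $\tilde m>0$, deleting one site leaves the sign in $\hat\sigma$ unchanged with probability tending to one. The same convergence thus holds under $\langle\cdot\rangle'$, which gives $|\operatorname{Cov}'(\hat\sigma')|=o(N)$.

It follows that the cavity versions of $\tilde m,q,S,P$, which depend only on $W'$, are within $o(1)$ of the original ones. Indeed, both are approximated by the same brackets of replicas.

Let $y=g\cdot\langle s\rangle'$ and $\tilde s=s-\langle s\rangle'$. Since $\tilde s^1\cdot\tilde s^2/N\to0$, computing the first two moments in $g$ gives
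$$\langle e^{\pm g\cdot\tilde s}\rangle'=A+o(1),\qquad A=\langle e^{\beta|\tilde s|^2/2N}\rangle'\ge1.$$
Therefore $\langle\cosh(g\cdot s)\rangle'=A\cosh y+o(1)$, and the last coordinate of $m$ is
$$m_N=\frac{\langle\sinh(g\cdot s)\rangle'}{\langle\cosh(g\cdot s)\rangle'}+o(1)=\tanh y+o(1).$$

Now use (24) with $L=0$. The conditional law of $y$ is asymptotically the Gaussian law with mean $br^2S$ and variance $\beta P$, reweighted by $\cosh^{-n}y$.

Finally, the sites are exchangeable under $\mathbb E$. For any bounded continuous function $\Theta$ of the finite-$N$ versions of $(\tilde m,q,S,P)$,
$$\mathbb E[\Theta\,\xi\cdot m/N]=\mathbb E[\Theta\,m_N],\qquad\mathbb E[\Theta\,|m|^2/N]=\mathbb E[\Theta\,m_N^2].$$
Passing to the limit gives (11) almost surely. ∎

## E Replica symmetry at low learning temperature

Fix $\alpha,b,r$ with $br^2>1$, and let $\beta=bT_2$ be small.

### E.1 The trained machine is close to a Curie-Weiss model

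Here $\Pi_1=\xi\xi^T/N$. Put $U=\|\Pi_1W\|^2=\beta\tau_1$ and $V=\|(1-\Pi_1)W\|$, which are independent under the prior. The matrix $\Pi_1W$ is the average of the row permutations of $W$. By convexity of $F$ and the triangle inequality,
$$F(\Pi_1W)\le F(W)\le F(\Pi_1W)+N\big(\sqrt U\,V+V^2/2\big). \tag{25}$$
Moreover $N^{-1}F(\Pi_1W)=f(U)+(1+U)\,o(1)$, where $f(U)=\max_x\{Ux^2/2+\mathcal S_0(x)\}$ is the Curie-Weiss pressure.

The function $2f'$ vanishes on $[0,1]$ and then increases strictly to $1$. Since $0<r^2-1/b<1$, the function
$$\Psi(U)=(r^2-1/b)U/2-f(U)$$
has a unique maximizer $\kappa$, and $\kappa>1$. Also $\Psi(U)\le-U/2b$.

Measure exponential rates in units of $nN$, with $N\to\infty$ first and then $\beta\to0$. The prior cost of $U$ is $I(U/\beta)/n$. It converges to $U/2b$ and is at least $U/2b-\sqrt{\alpha\beta U}/b$. The variable $V$ is typically $O(\sqrt\beta)$, and the cost of $V\ge\varepsilon$ is at least $\varepsilon^2/2b-o(1)$.

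By the upper bound in (25), $\mathcal Z^\circ$ has rate at least $\Psi(\kappa)-o(1)$. By the lower bound, the event $\{|U-\kappa|\ge\varepsilon\}\cup\{V\ge\varepsilon\}$ contributes a rate at most $\Psi(\kappa)-c(\varepsilon)+o(1)$, with $c(\varepsilon)>0$.

Using Lemma 1(ii), we conclude that for every $\varepsilon>0$ and all small enough $T_2$,
$$\|J-\kappa\Pi_1\|\le\varepsilon \tag{26}$$
with posterior probability tending to one.

### E.2 Such machines are replica symmetric

Assume (26), with $\varepsilon$ small in terms of $\kappa$. Put $B=J-\kappa\Pi_1+2\varepsilon\,\mathrm{Id}$, whose spectrum lies in $[\varepsilon,3\varepsilon]$.

Linearizing the Curie-Weiss term writes $P_W$ as a mixture of the measures $\langle\cdot\rangle_y$ with weights $\exp(y\,\xi\cdot\sigma+\frac12\sigma^TB\sigma)$. The variable $y$ has density proportional to $e^{N\psi_N(y)}$, where $\psi_N$ is even and within $3\varepsilon/2$ of
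$$\psi(y)=\log(2\cosh y)-y^2/2\kappa .$$
The function $\psi$ has two nondegenerate maxima $\pm y_*$.

As in [20], $\langle\cdot\rangle_y$ is in turn a mixture of product measures with fields $y+X_i$. The vector $X$ has density proportional to $e^{-X^TB^{-1}X/2}\prod_i\cosh(y+X_i)$. This density is strongly log-concave, with Poincaré constant at most $C\varepsilon$. Given $\sigma$, we have $X\sim\mathcal N(B\sigma,B)$, so $\mathsf E|X|^2\le C\varepsilon N$. Decomposing the variance gives
$$\operatorname{Var}_y(u\cdot\sigma)\le\sum_iu_i^2\,\mathsf E\cosh^{-2}(y+X_i)+C\varepsilon|u|^2. \tag{27}$$

Taking $u=\xi$ yields $\psi_N''\le\psi''+C\sqrt\varepsilon$. For small $\varepsilon$, and outside an exponentially unlikely event, $|y|$ lies in a fixed neighbourhood of $y_*$ on which $\psi_N''\le-c<0$. Hence $|y|$ has variance $O(1/N)$.

By (27), the covariance of $\langle\cdot\rangle_y$ has norm at most $2$. So the odd map $y\mapsto\langle\sigma\rangle_y/\sqrt N$ is $2$-Lipschitz, and
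$$R_{12}=\langle\sigma\rangle_{y_1}\cdot\langle\sigma\rangle_{y_2}/N+O(N^{-1/2})$$
in $L^2$. It follows that $\mathcal V=O(1/N)$, uniformly over the matrices satisfying (26). This proves Theorem 3(b). ∎

## References

[1] A. Fachechi, E. Agliari, M. Aquaro, A. Coolen, M. Mulder, *Fundamental operating regimes, hyper-parameter fine-tuning and glassiness: towards an interpretable replica-theory for trained restricted Boltzmann machines*, arXiv:2406.09924.

[2] A. C. C. Coolen, R. W. Penney, D. Sherrington, *Coupled dynamics of fast spins and slow interactions: an alternative perspective on replicas*, Phys. Rev. B 48 (1993).

[3] V. Dotsenko, S. Franz, M. Mézard, *Partial annealing and overfrustration in disordered systems*, J. Phys. A 27 (1994).

[4] J. Fernandez-de-Cossio-Diaz, T. Tulinski, S. Cocco, R. Monasson, *Replica symmetry breaking and clustering phase transitions in undersampled restricted Boltzmann machines*, preprint (2024).

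[5] T. Tulinski, J. Fernandez-de-Cossio-Diaz, S. Cocco, R. Monasson, *Replica theory of spherical Boltzmann machine ensembles*, arXiv:2604.17936; see also arXiv:2605.09031.

[6] J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, *Free energy of non-convex vector spin glasses*, arXiv:2610.18744, version of December 2026.

[7] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.

[8] F. Camilli, P. Contucci, E. Mingione, *The solution of the Hopfield model with Gaussian patterns*, arXiv:2610.32618; see also arXiv:2612.24240.

[9] H.-B. Chen, J.-C. Mourrat, *Free energy of non-convex multi-species spherical spin glasses*, arXiv:2609.32710.

[10] M. Talagrand, *Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis*, J. Stat. Phys. 126 (2007).

[11] H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine, J.-C. Mourrat, *One-sided large deviations for the ground-state energy of spin glasses*, arXiv:2603.06368.

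[12] W.-K. Chen, *A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses*, preprint (2023).

[13] G. Paouris, P. Valettas, *A Gaussian small deviation inequality for convex functions*, Ann. Probab. 46 (2018).

[14] S. Chatterjee, *Superconcentration and Related Topics*, Springer (2014).

[15] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model*, Commun. Math. Phys. 325 (2014).

[16] A. Frieze, R. Kannan, *Quick approximation to matrices and applications*, Combinatorica 19 (1999).

[17] E. Subag, *Free energy landscapes in spherical spin glasses*, Duke Math. J. 173 (2024).

[18] L. Pastur, M. Shcherbina, B. Tirozzi, *The replica-symmetric solution without replica trick for the Hopfield model*, J. Stat. Phys. 74 (1994).

[19] T. Plefka, *Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model*, J. Phys. A 15 (1982).

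[20] R. Bauerschmidt, T. Bodineau, *A very simple proof of the LSI for high temperature spin systems*, J. Funct. Anal. 276 (2019).

[21] D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer (2014).

[22] R. Wang, X. Wang, L. Wu, *Sanov's theorem in the Wasserstein distance: a necessary and sufficient condition*, Statist. Probab. Lett. 80 (2010).

[23] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58 (1963).
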